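# A Short Proof of Asymptotic Normality for Active Semi-supervised Binary Classification Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Corrective weights and an imputation model allow a binary classifier to be fitted from a few actively chosen labels. Lee, Ma and Wang combine the two in their actively improved estimator, and their main theorem says that it is asymptotically normal. However, that theorem is false under its printed assumptions. In this paper, we add three conditions, show by counterexample that none of them can be deleted, and give a short self-contained proof of the original conclusion. The key step writes the error of the corrective weights as a conditional expectation of a signed sum over independent uniform draws. The proof invokes no martingale limit theorem or martingale maximal inequality, and it needs no separate consistency argument.

## 1 Introduction

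In pool-based active learning, each label is chosen in the light of the earlier ones, so the labeled points are dependent and unrepresentative of the pool. Farquhar *et al.* [2021] removed the resulting bias with corrective weights. Lee *et al.* [2024] added an imputation model fitted to the labeled points, and obtained the actively improved (AI) estimator $\tilde\beta^{ai}$. Their main result, Theorem 2 of that paper, compares it with the full-data estimator $\hat\beta_f$:

$$\sqrt n\,V_{ai}^{-1/2}(\tilde\beta^{ai}-\hat\beta_f)\longrightarrow N(0,I)\quad\text{in distribution.}\tag{1}$$

**The printed assumptions do not imply (1), so we prove a corrected theorem.** Those assumptions allow the budget to nearly exhaust the pool, the variance to be decided by the sampling noise, and the imputation model to memorize the sample. Each of these alone can make (1) fail. We exclude them, and leave the estimator, the random normalization and the conclusion unchanged.

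We make three contributions.

1. We prove an exact identity that converts adaptive sampling without replacement into independent uniform sampling. It controls the effect of using the same labels for imputation and for estimation.
2. We prove (1) from this identity, one contraction argument and one telescoping sum. Beyond elementary probability, we use only the contraction mapping theorem and Lévy's continuity theorem.
3. For each added condition, we give a counterexample to (1) that satisfies all the printed assumptions and the other two conditions.

Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 states the results, Section 5 presents the counterexamples, and Section 6 discusses limitations. All proofs are in Section 7.

## 2 Related Works

### 2.1 Limit Theory for Corrective Weights

The decomposition of the weights in Section 7.1 is due to Farquhar *et al.* [2021]. The closest later result we know is that of Ashouritaklimi *et al.* [2026]. They prove asymptotic normality of a scalar weighted mean with a control variate by checking the hypotheses of the martingale central limit theorem. Wu *et al.* [2026] treat a related mean estimator whose predictor at each step uses only earlier labels. Both papers assume that the variance stabilizes and that the sampling fraction stays away from one, as we do. Kluger and Bates [2026] study M-estimators under finitely many waves of Bernoulli sampling, using symmetrization and chaining wave by wave.

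### 2.2 Reusing Labels for Imputation

Fitting a nuisance model on the estimation sample is a known source of bias. Our Case 3 is in the spirit of the overfitting example of Chernozhukov *et al.* [2018]. The usual remedy without sample splitting is an equicontinuity condition; see Chernozhukov *et al.* [2026] for a recent instance. For adaptively collected data, the required uniform bounds have been obtained by martingale chaining [Bibaut *et al.*, 2021; Whitehouse *et al.*, 2026]. Proposition 1 replaces that step in our setting.

### 2.3 Sources of the Arguments

Proposition 1 is related to the replacement of importance weights by rejection sampling [Zadrozny *et al.*, 2003]. It is also related to the couplings of Haghtalab *et al.* [2021] and Block *et al.* [2022], which embed adaptive draws of bounded density in a larger independent sample. We have not seen the identity itself elsewhere.

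The other two arguments are classical. Proposition 2 follows the usual proof of the inverse function theorem. Proposition 3 is Lévy's characteristic function method [Billingsley, 1995, Theorem 35.12], which is short here because the increments are bounded. The failure of martingale limit theorems under path-dependent variances, used in Case 2, is also well known [Hall and Heyde, 1980, Section 3.3].

## 3 Problem Setup

The pool consists of pairs $(x_k,y_k)$, $1\le k\le N$, with $y_k\in\{0,1\}$ and $x_k\in\mathbb R^p$. Each $x_k$ contains an intercept, so $\|x_k\|\ge1$. For a known smooth function $g$, put

$$G(\beta)=\frac1N\sum_{k=1}^N x_k\,g(x_k^T\beta).$$

The full-data estimator solves $G(\hat\beta_f)=N^{-1}\sum_kx_ky_k$. We write $\Sigma_N=\dot G(\hat\beta_f)=N^{-1}\sum_k\dot g(x_k^T\hat\beta_f)x_kx_k^T$.

Indices $I_1,\dots,I_n$, with $n<N$, are drawn without replacement, and $R_{-i}$ is the set left after $i$ draws. Let $\mathcal F_0$ contain the pool, labels included, and anything else fixed before sampling. Let $\mathcal F_i$ be generated by $\mathcal F_0$ and $I_1,\dots,I_i$. The sampling probabilities are $\pi_{k,i}=P(I_i=k\mid\mathcal F_{i-1})>0$ for $k\in R_{-(i-1)}$. Define

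$$w_i=1+\frac{N-n}{N-i}\left\{\frac1{(N-i+1)\pi_{I_i,i}}-1\right\},\qquad c_i=\frac{N(N-n)}{(N-i)(N-i+1)},$$

$$K_i=\max_{k\in R_{-(i-1)}}\frac{\|x_k\|^4}{N\pi_{k,i}},\qquad K=\max_{i\le n}K_i .$$

Note that $c_i\le c_n=N/(N-n+1)$ and that $K_i$ is $\mathcal F_{i-1}$-measurable.

Let $\hat m_n$ be an $\mathcal F_n$-measurable estimate of a fixed, possibly misspecified, imputation model $m$ with values in $[0,1]$. After collecting terms, the AI estimating equation is

$$Q^{ai}(\beta)=\frac1n\sum_{i=1}^nw_ix_{I_i}\{y_{I_i}-\hat m_n(x_{I_i})\}+\frac1N\sum_{k=1}^Nx_k\hat m_n(x_k)-G(\beta)=0 .$$

With $z_k=x_k\{y_k-m(x_k)\}$ and $a^{\otimes}=aa^T$, the variance in (1) is $V_{ai}=\Sigma_N^{-1}\Lambda^{ai}\Sigma_N^{-1}$, where

$$\Lambda^{ai}=\frac1{nN^2}\sum_{i=1}^nc_i^2\Bigg\{\sum_{k\in R_{-(i-1)}}\frac{z_k^{\otimes}}{\pi_{k,i}}-\Bigg(\sum_{k\in R_{-(i-1)}}z_k\Bigg)^{\otimes}\Bigg\}.$$

The main text of Lee *et al.* [2024] leaves some points open, which we settle as follows.

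- Their weight $w(x_{I_i})$ is $w_i/n$, the scaling that makes their equation unbiased. Their $c_i$ are those of Farquhar *et al.* [2021].
- "Smooth" means that $\dot g$ is uniformly continuous. This holds for the logistic and probit links. It is weaker than their Lipschitz condition (Assumption 3), which their Theorem 2 does not list and we do not use.
- If there are several roots, $\tilde\beta^{ai}$ is the one nearest $\hat\beta_f$. For nondecreasing $g$, Proposition 2 shows that no choice is needed.

All limits are taken as $n,N\to\infty$.

## 4 Estimation

### 4.1 Corrective Weights as Uniform Draws

For an array of vectors $f=(f_1,\dots,f_N)$, define

$$\mathbb Gf=\sqrt n\Bigg(\frac1n\sum_{i=1}^nw_if_{I_i}-\frac1N\sum_{k=1}^Nf_k\Bigg),\qquad \mathbb Hf=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_if_{U_i}.$$

Here the pairs $(\varepsilon_i,U_i)$ are, given $\mathcal F_0$, independent and uniform on $\{-1,1\}\times\{1,\dots,N\}$. For a function $h$, we write $xh$ for the array with entries $x_kh(x_k)$.

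**Proposition 1.** *Fix $L>0$ and put $C=2c_n(L+1)$. The pairs $(\varepsilon_i,U_i)$ can be constructed on an enlarged probability space so that, for every $\mathcal F_n$-measurable array $f$,*

$$\mathbb Gf=C\;E(\mathbb Hf\mid\mathcal F_n)\quad\text{on the event }\{K\le L\}.$$

The array $f$ may depend on the whole sample, so the identity applies directly to the fitted model $\hat m_n$.

### 4.2 Actively Improved Estimator

We first state the assumptions of the original theorem, with their original numbers.

**Assumption 1.** *$\Sigma_N$ converges in probability to a positive definite matrix.*

**Assumption 2.** *$K=O_p(1)$.*

**Assumption 4.** *$\|\hat m_n-m\|_\infty=o_p(1)$.*

We read Assumption 2 as uniform over the steps. Its maximum is taken over the points still available, which are the points where $\pi_{k,i}$ is defined.

Put $T=\mathbb G[x(y-\hat m_n)]$. The definition of $\hat\beta_f$ gives the exact identity

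$$Q^{ai}(\beta)=n^{-1/2}T-\{G(\beta)-G(\hat\beta_f)\}.\tag{2}$$

The sample enters only through $T$, so solving the equation amounts to inverting $G$.

**Proposition 2.** *Suppose that Assumptions 1 and 2 hold and that $T=O_p(1)$. With probability tending to one, $Q^{ai}$ has exactly one root within $n^{-1/4}$ of $\hat\beta_f$, and no other root if $g$ is nondecreasing. Moreover,*

$$\sqrt n(\tilde\beta^{ai}-\hat\beta_f)=\Sigma_N^{-1}T+o_p(1).$$

To find the limit of $T$, we need three further conditions.

**Assumption A.** *$\limsup n/N<1$.*

**Assumption B.** *$\Lambda^{ai}=\Gamma_N+o_p(1)$, where $\Gamma_N$ is $\mathcal F_0$-measurable and positive definite, and $\Gamma_N^{-1}=O_p(1)$.*

**Assumption C.** *With probability tending to one, $\hat m_n$ belongs to a class $\mathcal M_n$ determined by $\mathcal F_0$. For every deterministic sequence $\delta_n\to0$,*

$$\rho_n(\delta_n):=E\Bigg(\sup_{h\in\mathcal M_n,\ \|h-m\|_\infty\le\delta_n}\big\|\mathbb H[x(h-m)]\big\|\ \Bigg|\ \mathcal F_0\Bigg)=o_p(1).$$

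Suprema are taken to be measurable, and an empty supremum is zero.

Assumption A says that $c_n$ is bounded. Assumption B holds if $\Lambda^{ai}$ has a constant positive definite limit, and it also allows the variance to depend on the pool or on an external pilot sample. Assumption C is an ordinary Rademacher complexity condition for independent draws, and $\rho_n$ does not involve the active design.

**Proposition 3.** *Suppose that Assumptions 2 and A hold. If $u=O_p(1)$ is an $\mathcal F_0$-measurable vector and $u^T\Lambda^{ai}u$ converges in probability to a constant $v$, then $E\exp(\mathrm i\,u^T\mathbb Gz)\to e^{-v/2}$.*

**Theorem 1.** *Under Assumptions 1, 2, 4 and A–C,*

$$\sqrt n\,V_{ai}^{-1/2}(\tilde\beta^{ai}-\hat\beta_f)\longrightarrow N(0,I)\quad\text{in distribution.}$$

Theorem 1 requires no convergence rate for $\hat m_n$, and no independence among the points of the pool.

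**Remark 1.** Under Assumption 2, Assumption C holds in both of the following situations.

(a) The model $\hat m_n$ is trained before sampling, by any method.

(b) The model $\hat m_n$ is fitted to the active sample within a fixed class $\mathcal M$ for which

$$J(\delta)=\int_0^\delta\sup_\mu\sqrt{\log\{2\mathcal N(s,\mathcal M,L_2(\mu))\}}\,ds$$

is finite. Here $\mathcal N$ is the covering number, and $\mu$ ranges over finitely supported probability measures. Logistic models on a fixed spline basis are an example.

## 5 Counterexamples

Let $x=(1,\tau)^T$ with $\tau$ uniform on $[-1,1]$, and let $y$ be an independent fair coin. The pool consists of independent copies of $(x,y)$. Take $g$ logistic and $m\equiv1/2$, so that both models are correctly specified. We consider three cases.

**Case 1 (nearly exhausted pool).** Let $r=\lfloor n^{1/4}\rfloor$, $N=n+r$ and $\hat m_n=m$. The first $n-r$ draws are uniform. At each later step, every remaining index has probability $1/N$, except the smallest, which receives the rest.

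**Case 2 (unstable variance).** Let $n$ be even, $N=n^2$ and $\hat m_n=m$. The first $n/2$ draws are uniform. If at least half of their labels equal one, sampling stays uniform. Otherwise the later probabilities are proportional to $a(\tau)=1+2\cdot1\{|\tau|\le1/2\}$.

**Case 3 (memorized sample).** Let $N=n^2$ and sample uniformly. Let $\hat m_n$ equal $1/2+n^{-1/2}$ at the sampled covariates and $1/2$ elsewhere.

**Proposition 4.** *All three cases satisfy Assumptions 1, 2 and 4, and (1) fails in each.*

1. *Case 1 satisfies B and C, and the left side of (1) tends to zero in probability.*
2. *Case 2 satisfies A and C, and the first coordinate of the left side does not converge to $N(0,1)$.*
3. *Case 3 satisfies A and B, and the left side converges to $N((-2,0)^T,I)$.*

The logistic link satisfies Assumption 3 of Lee *et al.* [2024], so adding that assumption would not repair the original statement. Case 3 uses only bounded covariates and simple random sampling.

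## 6 Conclusion and Limitations

We proved that the AI estimator is asymptotically normal by inverting one function of the pool, summing bounded increments, and transferring the imputation error to independent uniform draws.

Theorem 1 has more hypotheses than the printed theorem. Proposition 4 shows that none of A–C can be deleted, but it does not show that they are the weakest possible. We also have not shown that uniform continuity of $\dot g$ is necessary. Assumptions 2 and B must be checked for each design, and we have not done so for the self-learning probabilities of Lee *et al.* [2024]. Finally, their supplementary proofs were not available to us. Our comparison of methods therefore rests on their main text, which refers to a martingale central limit theorem, and on the works in Section 2.

## 7 Supplementary Material

Sections 7.1–7.5 form the complete proof of Theorem 1. Sections 7.6 and 7.7 verify the examples.

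### 7.1 The Weights

Define

$$d_i(k)=\frac{c_i}N\left(\frac{1\{I_i=k\}}{\pi_{k,i}}-1\right)\quad\text{for }k\in R_{-(i-1)},$$

and $d_i(k)=0$ otherwise. Then $E\{d_i(k)\mid\mathcal F_{i-1}\}=0$.

Telescoping gives $\sum_{j=i+1}^nc_j/N=(n-i)/(N-i)$ for $0\le i\le n$. Hence $\sum_ic_i=n$ and $w_i=c_i/(N\pi_{I_i,i})+\sum_{j>i}c_j/N$. Since

$$\sum_kd_i(k)f_k=\frac{c_i}N\Bigg(\frac{f_{I_i}}{\pi_{I_i,i}}+\sum_{j<i}f_{I_j}-\sum_{k=1}^Nf_k\Bigg),$$

summing over $i$ yields

$$\mathbb Gf=n^{-1/2}\sum_{i=1}^n\sum_{k=1}^Nd_i(k)f_k.\tag{3}$$

For $k\in R_{-(i-1)}$ we have $1\le\|x_k\|\le\|x_k\|^4\le NK_i\pi_{k,i}$, and the $\pi_{k,i}$ sum to one. Therefore

$$\frac1N\sum_k\|x_k\|^4\le K_1,\qquad\sum_k|d_i(k)|\,\|x_k\|\le2c_nK_i,\qquad d_i(k)\ge-\frac{c_n}N.\tag{4}$$

In particular, $\mathbb Gz=\sum_i\xi_i$, where $\xi_i=n^{-1/2}\sum_kd_i(k)z_k$ is the vector $c_iz_{I_i}/(\sqrt nN\pi_{I_i,i})$ minus its conditional mean. Thus

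$$E(\xi_i\mid\mathcal F_{i-1})=0,\qquad\|\xi_i\|\le\frac{2c_nK_i}{\sqrt n},\qquad\sum_iE(\xi_i^{\otimes}\mid\mathcal F_{i-1})=\Lambda^{ai}.\tag{5}$$

### 7.2 Proof of Proposition 1

Replace $d_i$ by $d_i1\{K_i\le L\}$. This keeps its conditional mean zero and changes nothing on $\{K\le L\}$. Put $D_i=\sum_kd_i(k)$ and

$$q_i(-1,k)=\frac{1-D_i/C}{2N},\qquad q_i(1,k)=q_i(-1,k)+\frac{d_i(k)}C .$$

These $2N$ numbers sum to one. By (4), each is at least $(1-2c_nL/C-2c_n/C)/(2N)=0$.

Given $\mathcal F_n$, draw the pairs $(\varepsilon_i,U_i)$ independently with laws $q_i$. Then $E(\varepsilon_if_{U_i}\mid\mathcal F_n)=C^{-1}\sum_kd_i(k)f_k$, and (3) gives the identity.

It remains to find the law of the pairs given $\mathcal F_0$. Each $q_i(e,k)$ is $\mathcal F_i$-measurable and has mean $1/(2N)$ given $\mathcal F_{i-1}$. Conditioning successively on $\mathcal F_{n-1},\dots,\mathcal F_0$ gives

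$$P\{(\varepsilon_i,U_i)=(e_i,k_i)\text{ for all }i\mid\mathcal F_0\}=E\Big\{\prod_iq_i(e_i,k_i)\Bigm|\mathcal F_0\Big\}=(2N)^{-n}.$$

So the pairs are independent and uniform. ∎

### 7.3 Proof of Proposition 2

By uniform continuity, for each $\eta>0$ there is an $M_\eta$ such that $|\dot g(a)-\dot g(b)|\le\eta+M_\eta|a-b|$ for all real $a,b$. By (4),

$$\|\dot G(\hat\beta_f+h)-\Sigma_N\|\le K_1(\eta+M_\eta\|h\|).$$

Consider $\Phi(h)=h+\Sigma_N^{-1}Q^{ai}(\hat\beta_f+h)$ on the ball $\|h\|\le n^{-1/4}$. By (2), its derivative is $\Sigma_N^{-1}\{\Sigma_N-\dot G(\hat\beta_f+h)\}$. As $\eta$ is arbitrary, its Lipschitz constant $\omega$ is $o_p(1)$. Also $\Phi(0)=n^{-1/2}\Sigma_N^{-1}T=O_p(n^{-1/2})$.

With probability tending to one, $\omega\le1/2$ and $\|\Phi(0)\|\le n^{-1/4}/2$. Then $\Phi$ is a contraction of the ball into itself. Its unique fixed point $h=\tilde\beta^{ai}-\hat\beta_f$ satisfies

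$$\|h-\Phi(0)\|\le\omega\|h\|\le2\omega\|\Phi(0)\|=o_p(n^{-1/2}),$$

which is the stated expansion.

If $g$ is nondecreasing, $Q^{ai}$ is the gradient of a concave function. Its roots then form a convex set, so an isolated root is the only one. ∎

### 7.4 Proof of Proposition 3

Put $\zeta_j=u^T\xi_j$ and $v_j=E(\zeta_j^2\mid\mathcal F_{j-1})$, so that $\sum_jv_j\to v$ in probability by (5). Fix $\eta\in(0,1)$. Replace $\zeta_j$ and $v_j$ by zero from the first index $j$ at which

$$2c_nK_j\|u\|/\sqrt n>\eta\quad\text{or}\quad v_1+\dots+v_j>v+1 .$$

Both events belong to $\mathcal F_{j-1}$, so $\zeta_j$ still has conditional mean zero and conditional variance $v_j$. With probability tending to one, nothing is replaced.

Now $|\zeta_j|\le\eta$ and $\sum_jv_j\le v+1$. Comparing both terms below with $1-v_j/2$ gives

$$\big|E(e^{\mathrm i\zeta_j}\mid\mathcal F_{j-1})-e^{-v_j/2}\big|\le\frac{\eta v_j}6+\frac{v_j^2}8\le\eta v_j .$$

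Hence $Z_j=\exp\sum_{l\le j}(\mathrm i\zeta_l+v_l/2)$ satisfies $|E(Z_j-Z_{j-1}\mid\mathcal F_{j-1})|\le e^{(v+1)/2}\eta v_j$. Summing over $j$ gives

$$|EZ_n-1|\le\eta(v+1)e^{(v+1)/2}.$$

The difference $Z_n-e^{v/2}\exp(\mathrm i\,u^T\mathbb Gz)$ is bounded and tends to zero in probability, so its mean tends to zero. Letting $\eta\to0$ completes the proof. ∎

### 7.5 Proof of Theorem 1

We have $T=\mathbb Gz-\Delta$, where $\Delta=\mathbb G[x(\hat m_n-m)]$.

**The imputation term.** By Assumption 4, there are constants $\delta_n\to0$ with $P(\|\hat m_n-m\|_\infty>\delta_n)\to0$. Let $\mathcal E\in\mathcal F_n$ be the event that $K\le L$, $\hat m_n\in\mathcal M_n$ and $\|\hat m_n-m\|_\infty\le\delta_n$. Proposition 1, the triangle inequality and Assumptions A and C give

$$E(1_{\mathcal E}\|\Delta\|\mid\mathcal F_0)\le2c_n(L+1)\rho_n(\delta_n)=o_p(1).$$

By the conditional Markov inequality, $\limsup P(\|\Delta\|>\eta)\le\limsup P(K>L)$ for every $\eta>0$. Letting $L\to\infty$ shows that $\Delta=o_p(1)$.

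**The main term.** By (5), $\|\Lambda^{ai}\|\le4c_n^2K^2$. So $\Sigma_N$, $\Gamma_N$, $\Lambda^{ai}$ and their inverses are all $O_p(1)$. Define the $\mathcal F_0$-measurable matrix

$$B=(\Sigma_N^{-1}\Gamma_N\Sigma_N^{-1})^{-1/2}\,\Sigma_N^{-1},$$

with $B=I$ on the negligible event that $\Sigma_N$ is singular. Both $B$ and $B^{-1}$ are $O_p(1)$. Off that event $B\Gamma_NB^T=I$, so $B\Lambda^{ai}B^T\to I$ in probability.

Proposition 3 with $u=B^Tt$, for each $t\in\mathbb R^p$, gives $B\,\mathbb Gz\to N(0,I)$ in distribution. In particular, $T=O_p(1)$.

**Conclusion.** The formula for $B$ is uniformly continuous on compact sets of pairs of positive definite matrices. Assumption B therefore gives $V_{ai}^{-1/2}\Sigma_N^{-1}=B+o_p(1)$. By Proposition 2,

$$\sqrt n\,V_{ai}^{-1/2}(\tilde\beta^{ai}-\hat\beta_f)=B\,\mathbb Gz+o_p(1)\longrightarrow N(0,I).\qquad∎$$

### 7.6 Proof of Remark 1

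For (a), take $\mathcal M_n=\{\hat m_n\}$. Computing the second moment and using (4) gives $\rho_n(\delta)\le\delta\sqrt{K_1}$.

For (b), we use Dudley's inequality for independent signs [van der Vaart and Wellner, 1996, Corollary 2.2.8]. If $A\subset\mathbb R^n$ lies in the Euclidean ball of radius $b$ about zero, then

$$E\sup_{a\in A}\Big|\sum_i\varepsilon_ia_i\Big|\le C_0\int_0^b\sqrt{\log\{2\mathcal N(s,A,\|\cdot\|)\}}\,ds$$

for a universal constant $C_0$.

Condition on $\mathcal F_0$ and the $U_i$. Put $\sigma^2=n^{-1}\sum_i\|x_{U_i}\|^2$, and let $\mu$ be the probability measure proportional to $\sum_i\|x_{U_i}\|^2\delta_{x_{U_i}}$. For each coordinate $l$, the map

$$h\mapsto\big(n^{-1/2}x_{U_i,l}\,(h-m)(x_{U_i})\big)_{i\le n}$$

is $\sigma$-Lipschitz from $L_2(\mu)$ to $\mathbb R^n$ and vanishes at $m$. So each coordinate contributes at most $C_0\sigma J(\delta)$. Since $E(\sigma^2\mid\mathcal F_0)\le K_1$, we get $\rho_n(\delta)\le pC_0\sqrt{K_1}\,J(\delta)$, and $J(\delta)\to0$ as $\delta\to0$.

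Finally, a fixed monotone $[0,1]$-valued transform of a finite-dimensional linear space is a VC-subgraph class. Its covering numbers are therefore bounded by a polynomial in $1/s$, uniformly in $\mu$ [van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7]. This covers the spline example. ∎

### 7.7 Proof of Proposition 4

The logistic log-likelihood is strictly concave and its expectation is maximized at zero, so $\hat\beta_f\to0$ in probability. Hence $\Sigma_N\to\Sigma=\operatorname{diag}(1/4,1/12)$ in probability. The $z_k$ are independent, bounded and centered, with $Ez_k^{\otimes}=\Sigma$.

In every case $N\pi_{k,i}\ge1/3$, so $K\le12$. Assumption 4 is immediate. Assumption C holds in Cases 1 and 2 with $\mathcal M_n=\{m\}$, and Assumption A holds in Cases 2 and 3.

**Case 1.** The drawn indices are independent of the pool. At a step with $j=N-i+1$ points remaining, $c_i/N=r/\{j(j-1)\}$.

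The uniform steps have $j>2r$ and $\|\xi_i\|=O\{r/(j\sqrt n)\}$. Their squared norms sum to $O(r/n)$, so they contribute $o_p(1)$ to both $\mathbb Gz$ and $\Lambda^{ai}$.

For the last steps, $r<j\le2r$ and

$$E(\xi_i^{\otimes}\mid\mathcal F_{i-1})=\frac{Nr^2}{nj^2(j-1)}\{\bar\Sigma_j+O(r/N)\}.$$

Here $\bar\Sigma_j$ is an average of $j-1$ independent copies of $z_k^{\otimes}$, so $E\|\bar\Sigma_j-\Sigma\|=O(r^{-1/2})$. It follows that $\Lambda^{ai}\to\Sigma\int_1^2s^{-3}ds=\tfrac38\Sigma$ in probability, and Assumption B holds.

With probability at least $1-2r^2/N\to1$, each of the last $r$ steps selects the smallest remaining index. Each such increment is $O(n^{-1/2})$, so their sum is $O(r/\sqrt n)=o(1)$. Thus $T=o_p(1)$, and Proposition 2 gives the claim.

**A formula for Cases 2 and 3.** When $N=n^2$, we have $c_i=1+O(1/n)$. Deleting at most $n$ points changes a bounded pool average by $O(1/n)$. So, at steps with probabilities proportional to a fixed even function $a(\tau)\in[1,3]$, the law of large numbers gives

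$$nE(\xi_i^{\otimes}\mid\mathcal F_{i-1})=\tfrac14\,E\{a(\tau)\}\,E\{xx^T/a(\tau)\}+o_p(1),\tag{6}$$

uniformly in $i$. The limit is diagonal and positive definite. It equals $\Sigma$ for uniform sampling, and its first entry is $1/3$ for the function $a$ of Case 2.

**Case 2.** Put $Y=n^{-1/2}\sum_{i\le n/2}(y_{I_i}-1/2)$, which converges in distribution to $Z\sim N(0,1/8)$. By (6), $\Lambda^{ai}$ is within $o_p(1)$ of one of two positive definite diagonal matrices. The first entry of that matrix is $\lambda^2=1/4$ if $Y\ge0$, and $\lambda^2=7/24$ otherwise.

By (5), $T=\mathbb Gz$ is bounded in $L^2$. Proposition 2 shows that the first coordinate in (1) is $W+o_p(1)$, where $W=T_1/\lambda$. As $W$ is bounded in $L^2$, convergence to $N(0,1)$ would force $EW\to0$.

Let $S$ be the first coordinate of $\sum_{i\le n/2}\xi_i$. Since $\lambda$ is $\mathcal F_{n/2}$-measurable, $EW=E(S/\lambda)$. Uniformly over $i\le n/2$,

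$$\sqrt n\,\xi_i=\frac{N-n}{N-i}\,z_{I_i}-\frac{c_i}N\sum_{k\in R_{-(i-1)}}z_k=z_{I_i}+O_p(1/n).$$

Hence $S=Y+o_p(1)$. Since $S$ is also bounded in $L^2$,

$$EW\longrightarrow\big(2-\sqrt{24/7}\big)\,E\max(Z,0)>0 .$$

So $W$ does not converge to $N(0,1)$.

**Case 3.** By (6), $\Lambda^{ai}\to\Sigma$ in probability. So Assumption B holds, and $\mathbb Gz\to N(0,\Sigma)$ in distribution by Proposition 3. All the weights equal one, and the covariates are almost surely distinct. Therefore

$$\Delta=\Big(1-\frac nN\Big)\frac1n\sum_{i=1}^nx_{I_i}\longrightarrow(1,0)^T\quad\text{in probability.}$$

By Proposition 2, the left side of (1) equals $\Sigma^{-1/2}(\mathbb Gz-\Delta)+o_p(1)$. This converges in distribution to $N((-2,0)^T,I)$. ∎

## References

[Ashouritaklimi *et al.*, 2026] Kianoosh Ashouritaklimi, Valentin Kilian, Daolang Huang, Tom Rainforth, and François Caron. Prediction-powered active testing. *arXiv:2607.08347*, 2026.

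[Bibaut *et al.*, 2021] Aurélien Bibaut, Antoine Chambaz, Maria Dimakopoulou, Nathan Kallus, and Mark van der Laan. Risk minimization from adaptively collected data: Guarantees for supervised and policy learning. *arXiv:2106.01723*, 2021.

[Billingsley, 1995] Patrick Billingsley. *Probability and Measure*. Wiley, third edition, 1995.

[Block *et al.*, 2022] Adam Block, Yuval Dagan, Noah Golowich, and Alexander Rakhlin. Smoothed online learning is as easy as statistical learning. *arXiv:2202.04690*, 2022.

[Chernozhukov *et al.*, 2018] Victor Chernozhukov, Denis Chetverikov, Mert Demirer, Esther Duflo, Christian Hansen, Whitney Newey, and James Robins. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21(1):C1–C68, 2018.

[Chernozhukov *et al.*, 2026] Victor Chernozhukov, Jiaxuan Li, Anqi Ni, Ali Hortaçsu, and Bohan Zhang. Design-based inference with AI predictions. *arXiv:2611.39336*, 2026.

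[Farquhar *et al.*, 2021] Sebastian Farquhar, Yarin Gal, and Tom Rainforth. On statistical bias in active learning: How and when to fix it. *arXiv:2101.11665*, 2021.

[Haghtalab *et al.*, 2021] Nika Haghtalab, Tim Roughgarden, and Abhishek Shetty. Smoothed analysis with adaptive adversaries. *arXiv:2102.08446*, 2021.

[Hall and Heyde, 1980] Peter Hall and Christopher C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[Kluger and Bates, 2026] Dan M. Kluger and Stephen Bates. M-estimation under two-phase multiwave sampling with applications to prediction-powered inference. *arXiv:2602.16933*, 2026.

[Lee *et al.*, 2024] JooChul Lee, Weidong Ma, and Ziyang Wang. Unbiased active semi-supervised binary classification models. In *Proceedings of the Thirty-Third International Joint Conference on Artificial Intelligence*, pages 4389–4397, 2024.

[van der Vaart and Wellner, 1996] Aad W. van der Vaart and Jon A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

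[Whitehouse *et al.*, 2026] Justin Whitehouse, Emma Brunskill, and Vasilis Syrgkanis. Inference on the value of policy improvement in adaptive experiments. *arXiv:2610.15789*, 2026.

[Wu *et al.*, 2026] Skyler Wu, Yash Nair, Antoine Maechler, and Emmanuel J. Candès. Pro-active inference. *arXiv:2610.34681*, 2026.

[Zadrozny *et al.*, 2003] Bianca Zadrozny, John Langford, and Naoki Abe. Cost-sensitive learning by cost-proportionate example weighting. In *IEEE International Conference on Data Mining*, 2003.
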